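# Pile-Ups and Resistance: Mixing Times of Non-Adaptive Dispatch in Rideshare

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for static dispatch and pricing in rideshare are proved at the stationary distribution of a closed queueing network. We study how long the network takes to get there. We assume that locations have no capacity limit, that trips are instantaneous or exponentially distributed, and that the number $m$ of drivers is at least both the number $n$ of locations and the offered load.

For every reversible demand pattern, a class containing all gravity models with symmetric travel costs, we give a formula for the mixing time in terms of effective resistances. It is correct up to factors polylogarithmic in $m$, uniformly over all rates. For arbitrary strongly connected demand, our upper and lower bounds differ by a further factor of at most $n$. When trips are instantaneous, we also determine the worst-case constant in the $1/T$ convergence of average revenue to within a factor of $8$, without assuming reversibility.

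## 1 Introduction

A rideshare platform moves its own supply: each trip carries a driver from one part of the city to another. The standard way to evaluate a dispatch or pricing rule is to model the fleet as a closed queueing network and compute its steady-state revenue [5, 11, 25]. That number describes the platform only if the system settles before demand changes.

Curry et al. [8] asked when this is the case. They proved geometric convergence for two families of policies, at a rate whose dependence on the city and the fleet is unspecified. They obtained an explicit mixing time when all trips are equally likely and each location holds at most two drivers. This leaves open the setting in which the steady-state guarantees are proved: non-adaptive policies, no capacity limit, and uneven demand on an arbitrary network.

**Our contributions.** We treat that setting, for instantaneous or exponential trips and fleets at least as large as the number of locations and the offered load. The obstacle to mixing turns out to be a pile-up of drivers at one location $u$. A pile drains in time about
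$$q_u\cdot M_u\cdot R(u,1).$$
Here $q_u$ is the nominal number of idle drivers at $u$. The quantity $M_u$ is the size of pile that the rest of the city can spare without speeding up the draining. The last factor is the effective resistance between $u$ and the best-supplied location.

For reversible demand, the largest of these times plus the longest mean trip duration is the mixing time, up to powers of $\log m$ (Theorem 1). For general demand we lose a further factor of at most $n-1$.

For instantaneous trips we also give a bound on the convergence of revenue that is sharp up to a constant on every network (Theorem 2). Under balanced demand, revenue becomes nearly optimal in a time that does not grow with the fleet, although the mixing time grows at least quadratically (Theorem 3).

## 2 Preliminaries

The letter $C$ denotes absolute constants, which may change from line to line. Standard tools are collected in Appendix A.

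**Mixing time.** For an irreducible continuous-time chain with stationary law $\pi$, let
$$\tau=\min\{t:\max_x\|P^t(x,\cdot)-\pi\|_{TV}\le1/4\}.$$
At time $t$, the laws arising from any two initial distributions are within distance $2^{-\lfloor t/\tau\rfloor}$ [19].

**Dispatching policy.** There are $n\ge2$ locations and $m$ identical drivers, and requests arrive as Poisson processes. A *non-adaptive* policy decides, without looking at the state, whether to accept a request and which location supplies the driver. The request is lost if that location is empty.

Demand and policy together give rates $p(u,v)$ for $u\ne v$: at rate $p(u,v)$, one driver at $u$, if there is one, leaves for $v$. For the policy $\mathrm{NADAP}(\alpha)$ of [8], in that paper's notation,
$$p(u,v)=\alpha p_{(u,v)}+\tfrac{1-\alpha}{4}\textstyle\sum_{u'\in\mathcal N(u)}p_{(u',v)}.$$

**A Markov chain model of rideshare.** A pair $e=(u,v)$ with $p(e)>0$ is a *route*. A trip on $e$ lasts an exponential time with mean $\theta_e\ge0$. We write $\theta=\max_e\theta_e$, so $\theta=0$ means that trips are instantaneous, as in [8].

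The *nodes* are the locations and the routes with $\theta_e>0$. A state $x\in\Omega_m$ records the number of drivers at each node, and $\delta_v$ denotes one driver at node $v$.

Let $r>0$ solve $\sum_u r_up(u,v)=r_v\sum_u p(v,u)$ for all $v$. Scale $r$ and number the locations so that
$$1=r_1\ge r_2\ge\dots\ge r_n.$$
Then $f(u,v)=r_up(u,v)$ is a circulation. Demand is *reversible* if $f$ is symmetric, and *balanced* if $r\equiv1$.

Put $w_u=r_u$ for locations, $w_e=f(e)\theta_e$ for routes, and $A=\sum_ew_e$. The stationary law is [6, 12]
$$\pi_m(x)=\frac1{H_m}\prod_ur_u^{x_u}\prod_e\frac{w_e^{x_e}}{x_e!}.$$
We write $\pi=\pi_m$. With $\lambda_m=H_{m-1}/H_m\le1$, this formula gives
$$\pi_m(x_u>0)=\lambda_mr_u,\qquad \mathbb E_{\pi_m}x_e=\lambda_mw_e.\tag{1}$$

**Pile sizes.** For $y\in(0,1)$ let
$$\Phi(y)=yA+\sum_u\frac{yr_u}{1-yr_u},$$
and let $z$ solve $\Phi(z)=m$. Define $\rho_u=zr_u$, $q_u=\rho_u/(1-\rho_u)$, $\kappa_u=1+q_u$, and
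$$M_u=m-\Phi(z\rho_u)=\frac{zA}{\kappa_u}+\sum_{v=1}^n\frac{q_v\kappa_v}{\kappa_u+q_v}.\tag{2}$$
Informally, $\rho_u$ is the availability at $u$. Withdrawing $M_u$ drivers multiplies every availability by $\rho_u$.

**Resistances.** Consider a lone driver who jumps instantaneously at rates $p$. Let $G(a,b)$ be its expected commute time between $a$ and $b$, divided by $\sum_ur_u$. Let $R(a,b)$ be the effective resistance for the conductances $(f(u,v)+f(v,u))/2$. Equivalently, $R(a,b)$ is the best constant in
$$(g_a-g_b)^2\le R(a,b)\,\mathcal E_0(g),\qquad \mathcal E_0(g)=\tfrac12\sum_{u,v}f(u,v)(g_u-g_v)^2 .$$

**Objective function.** Let $b_u\ge0$ be the rate at which location $u$ earns profit while nonempty, with $b\neq0$. The average revenue over a horizon $T$ and its limit are
$$\mathrm{OBJ}(T)=\frac1T\int_0^T\sum_ub_u\Pr[X_u(t)>0]\,dt,\qquad W=\lambda_m\sum_ub_ur_u .$$

## 3 Assumptions & Related Work

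**Model assumptions.** We make four assumptions throughout.

1. The policy is non-adaptive and the arrival rates are constant.
2. Locations have no capacity limit. This is the case $c=m$ of [8], and the case studied in [5, 11, 25].
3. The routes form a strongly connected digraph. This is weaker than the hot-spot assumption of [8].
4. We have $m\ge n$ and $m\ge\sum_ep(e)\theta_e$. The sum is the *offered load*. In particular $A\le m$.

Reversibility is assumed only where stated. It holds for every gravity model $p(u,v)=o_ud_vs(u,v)$ with symmetric $s$, since then $r_u\propto d_u/o_u$. It also holds for hub-and-spoke demand.

**Related work.** For $\theta=0$ the chain is a closed Jackson network, or equivalently a zero-range process with constant, site-dependent rates. For equal rates, Morris [23] found the order of the spectral gap on the complete graph and the torus. At bounded density, the mixing time is known on the complete graph (Merle and Salez [21]) and, through the exclusion process, on the cycle (Lacoin [18]).

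The entropy estimates of Hermon and Salez [14] allow site-dependent rates, but need those rates to grow with the occupancy. Iscoe and McDonald [15] bound relaxation rates of Jackson networks through Cheeger constants. Kijima and Matsui [17] sample from $\pi$ using chains other than the network itself. Kanoria and Qian [16] prove transient revenue guarantees for a family of adaptive policies.

**Comparison with the closest work.** Hermon and Salez [13] found the order of the Poincaré constant for equal rates and any doubly stochastic routing. They deduced the order of the mixing time on expanders at bounded density. On a two-dimensional grid, the mixing bound obtained in that way is too large by a factor of $n$, up to logarithms. Theorem 1 removes this loss and allows arbitrary loads and trip durations.

Several ingredients of our proof come from earlier work:

- The identity (3) is from [13].
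- Revealing one coordinate at a time is the method of Lu and Yau [20].
- Deriving one-dimensional entropy bounds from Hardy's inequality follows Miclo [22].
- The monotone couplings are classical [1, 3].
- Bounding an emptying time by a stationary open network is an idea used by Borokhovich, Avin and Lotker [7].

What we add is the formula, the order in which coordinates are revealed, and a stopping rule that charges atypical states to the entropy itself.

**From dispatching to pricing.** Static prices only thin the arrival rates. The results therefore apply to any static pricing policy whose admitted demand satisfies the assumptions above.

## 4 Non-Adaptive Dispatching Policies

Define
$$\mathcal T_G=\max_{u\ge2}q_uM_u\,G(u,1),\qquad \mathcal T_R=\max_{u\ge2}q_uM_u\,R(u,1).$$
Both can be computed from $n\times n$ linear systems and one scalar equation.

**Theorem 1 (Main Mixing Theorem).** *Under the assumptions of Section 3,*
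$$\frac{\mathcal T_G+\theta}{C\log m}\ \le\ \tau\ \le\ C\,(\mathcal T_R+\theta)\log^5m .$$
*If demand is reversible, then $\mathcal T_R=\mathcal T_G$. In general $\mathcal T_G\le\mathcal T_R\le(n-1)\mathcal T_G$. If $f$ is a sum of flows around directed cycles of length at most $L$, then $\mathcal T_R\le L^2\mathcal T_G$.*

The dependence on the fleet can be abrupt. Take $\theta=0$, $r_1=r_2=1$, and $r_u=1/2$ elsewhere. Then (2) gives $q_2M_2=\Theta(n+(m-n)^2)$. Doubling the fleet from $n$ to $2n$ multiplies this term by $\Theta(n)$.

We use the following facts, proved in Appendix B.

**Lemma 1.**

*(a) We have $z\ge1/3$ and $m/\kappa_u\le M_u\le m$, so $q_uM_u\ge r_um/3$. The product $q_uM_u$ is nonincreasing in $u$, and $M_u\ge1$ for $u\ge2$.*

*(b) For every location $u$,*
$$\sum_{v\le u}q_v\le2M_u,\qquad \sum_{v\le u}\kappa_v\le4M_u,\qquad zA+\sum_{v>u}q_v\kappa_v\le2\kappa_uM_u.$$

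*(c) If $s$ is an integer with $s\ge\Phi(y)$, then $\lambda_s\ge y$.*

*(d) Let the $Y_v$ be independent, geometric with mean $q_v$ at locations and Poisson with mean $zw_v$ at routes. Then $\pi$ is the law of $Y$ given $\sum_vY_v=m$, and this event has probability at least $(m+1)^{-6}$.*

*(e) We have $G\le R\le(n-1)G$, with $G=R$ for reversible demand. Under the cycle condition of Theorem 1, $R\le L^2G$.*

### 4.1 Proof of Theorem 1

The comparisons between $\mathcal T_G$ and $\mathcal T_R$ follow from Lemma 1(e). The lower bound is Theorem 4 below. Here we prove the upper bound by showing that relative entropy decays quickly.

Write $\mathcal T=\mathcal T_R+\theta$. For a function $g$ on nodes, let $\mathcal E(g)=\frac12\sum_ef(e)\Delta_e$. For $e=(u,v)$, we set $\Delta_e=(g_u-g_v)^2$ if $\theta_e=0$, and $\Delta_e=(g_u-g_e)^2+(g_e-g_v)^2$ otherwise. Note that $\mathcal E_0\le2\mathcal E$.

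For $\eta\in\Omega_{m-1}$ put $\hat\pi(\eta)=\lambda_m\pi_{m-1}(\eta)$. For a function $\varphi$ on $\Omega_m$ put $\varphi_\eta(v)=\varphi(\eta+\delta_v)$. The product form gives
$$\pi(\eta+\delta_u)=r_u\hat\pi(\eta),\qquad(\eta_e+1)\pi(\eta+\delta_e)=w_e\hat\pi(\eta).$$
Hence the Dirichlet form of the fleet is
$$\mathcal D(\varphi)=\sum_{\eta}\hat\pi(\eta)\,\mathcal E(\varphi_\eta).\tag{3}$$

Call a node $v$ *remote* if $w_v<\varepsilon_0:=(m+1)^{-20}$. Let $\Omega'$ be the set of states with no driver at a remote node, and let
$$\Lambda(x)=\mathbf 1\{x\notin\Omega'\}\log\frac1{\pi(x)}.$$
There are at most $m^2$ nodes, so (1) gives $\pi(\Omega')\ge1-m^2\varepsilon_0$.

We need a one-dimensional inequality, proved in Appendix B.

**Lemma 2.** *Let $\psi$ be a positive log-concave law on $\{0,\dots,t\}$ with $t\le m$. Let $\ell\ge\log(m+1)$ satisfy $|\log(\psi(k)/\psi(k-1))|\le\ell$ for all $1\le k\le t$. For a function $F$, write $\nabla_k=F(k)-F(k-1)$.*

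*(i) If $\psi$ is nonincreasing and $Q=1/\psi(0)$, then*
$$\mathrm{Ent}_\psi(F^2)\le C\ell\sum_{k\ge1}\psi(k)\,Q(Q+k)\,\nabla_k^2.$$

*(ii) If $k\psi(k)/\psi(k-1)$ is nonincreasing in $k$, then*
$$\mathrm{Ent}_\psi(F^2)\le C\ell\sum_{k\ge1}\psi(k)\,k\,\nabla_k^2.$$

The next lemma is the core of the argument.

**Lemma 3.** *For every law $\nu$ on $\Omega_m$, with $\varphi=\sqrt{\nu/\pi}$,*
$$D(\nu\|\pi)\le C\,\mathcal T\log^4m\cdot\mathcal D(\varphi)+\mathbb E_\nu\Lambda+\tfrac1{50}.$$

*Proof.* **Step 1: the cost of moving one driver.** For any $g$ and any location $j$, the definition of $\mathcal T_R$ and Lemma 1(a) give
$$q_jM_j(g_j-g_1)^2\le2\mathcal T_R\,\mathcal E(g),\qquad r_j(g_j-g_1)^2\le\frac{6\mathcal T_R}m\,\mathcal E(g).\tag{4}$$
For $e=(u,v)$ we have $(g_e-g_1)^2\le2(g_e-g_u)^2+2(g_u-g_1)^2$. Since $\sum_ep(e)\theta_e\le m$, it follows that
$$\sum_ew_e(g_e-g_1)^2\le(4\theta+12\mathcal T_R)\,\mathcal E(g)\le12\mathcal T\,\mathcal E(g).\tag{5}$$

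**Step 2: revealing the state.** The lemma is trivial if $\nu(\Omega')=0$. Otherwise let $\nu'$ and $\pi'$ be the two laws conditioned on $\Omega'$, and let $D'=D(\nu'\|\pi')$. Then
$$D(\nu\|\pi)\le\nu(\Omega')D'+\log\frac1{\pi(\Omega')}+\mathbb E_\nu\Lambda.\tag{6}$$

Let $A'\le m$ be the total weight of the non-remote routes, and let $N$ be the number of drivers on them. Call a non-remote location $j$ *early* if $r_j<A'/(2m)$, and *late* otherwise. Location $1$ is late. We reveal a state of $\Omega'$ in this order:

1. the early counts $x_j$, by decreasing $j$;
2. the number $N$;
3. the late counts $x_j$ with $j\ge2$, by decreasing $j$;
4. the routes of the $N$ travelers.

Under $\pi'$, given the first three stages, the routes are independent with law $w_e/A'$. If $A'=0$, only the third stage is present.

When $x_j$ is revealed, its conditional law under $\pi'$ is $\psi(k)\propto r_j^k\tilde H_{t-k}$. Here $t$ is the number of drivers not yet accounted for, and $\tilde H$ is the normalizing constant of the other unrevealed counts. These counts include $x_1$, so by (A2) the sequence $\tilde H$ is log-concave and $\tilde H_s\le\tilde H_{s+1}\le2m\tilde H_s$. Thus $\psi(k)\le r_j\psi(k-1)$, and
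$$Q_j:=1/\psi(0)\quad\text{satisfies}\quad 1-r_j\le 1/Q_j.\tag{7}$$

When $N$ is revealed, its law is $\psi(k)\propto\tilde H_{t-k}A'^k/k!$. So Lemma 2(i) applies to each $x_j$ and Lemma 2(ii) applies to $N$, both with $\ell=40\log(m+1)$.

Put $K=200\log(m+1)$ and $s_j=x_1+\dots+x_j$. Call $j\ge2$ *crowded* if
$$Q_j>K\kappa_j\qquad\text{or}\qquad s_j>KM_j.$$
An early location has $r_j<1/2$, hence $Q_j\le2$ and $M_j\ge m/2$, so it is never crowded. For a late location, $s_j$ and $Q_j$ are known before $x_j$ is revealed.

We stop the third stage at the first crowded location $J$, and set
$$B(x)=-\log\pi'(x_1,\dots,x_J\mid\text{the counts revealed so far}).$$
If no location is crowded, we set $B=0$. The chain rule for relative entropy gives
$$\nu(\Omega')D'\le S+\nu(\Omega')\,\mathbb E_{\nu'}B.$$
Here $S$ is $\nu(\Omega')$ times the total expected conditional relative entropy of the steps carried out, always including the fourth stage.

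Crowding is very unlikely under $\pi'$. We show in Appendix B that
$$\mathbb E_{\pi'}\exp(2B)\le1+\tfrac1{80}.\tag{8}$$
By the entropy inequality in (A1), $\mathbb E_{\nu'}B\le\frac12D'+\frac1{160}$. Therefore
$$\nu(\Omega')D'\le2S+\tfrac1{80}.$$
In view of (6), it remains to prove that $S\le C\mathcal T\log^4m\cdot\mathcal D(\varphi)$.

**Step 3: each step moves one driver.** A step that reveals a count contributes $\sum_y\pi(y)\,\mathrm{Ent}_\psi(F^2)$ to $S$. The sum is over the pasts $y\subseteq\Omega'$ at which the step is carried out, and
$$F(k)^2=\mathbb E_\pi[\varphi^2\mid y,\ \text{count}=k].$$

Lowering the count from $k$ to $k-1$ leaves one more driver for the unrevealed counts. By Efron's theorem (A2), their two conditional laws can be coupled to differ by exactly that driver. Give the travelers common to both states the same independent routes, and give an extra traveler an independent route.

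The states for $k$ and $k-1$ then have the form $\eta+\delta_a$ and $\eta+\delta_b$. Minkowski's inequality gives
$$\nabla_k^2\le\mathbb E\,(\varphi_\eta(a)-\varphi_\eta(b))^2.\tag{9}$$

**Step 4: locations.** For location $j$ we have $a=j$. The node $b$ is either a location $i<j$ or, only when $j$ is early, a random route.

In the first case $q_iM_i\ge q_jM_j$. In the second case $A'>2r_jm\ge q_jM_j$. In both cases (4), (5) and (9) give
$$\nabla_k^2\le\frac{28\,\mathcal T}{q_jM_j}\,\mathbb E\,\mathcal E(\varphi_\eta).$$

Now apply Lemma 2(i), using $\pi(\eta+\delta_j)=r_j\hat\pi(\eta)$, $Q_j\le K\kappa_j$, and $r_j\kappa_j=q_j/z\le3q_j$. The locations together contribute at most
$$C\ell K\mathcal T\sum_\eta\hat\pi(\eta)\,\mathcal E(\varphi_\eta)\sum_j\frac{K\kappa_j+1+\eta_j}{M_j}.$$
The inner sum runs over those $j\ge2$ with $1+\eta_1+\dots+\eta_j\le KM_j$. Over this range, using Lemma 1(b) in the first line,
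$$\sum_j\frac{\kappa_j}{M_j}\le4\sum_{j\ge2}\frac{\kappa_j}{\kappa_1+\dots+\kappa_j}\le4\log n,$$
$$\sum_j\frac{\eta_j}{M_j}\le K\sum_j\frac{\eta_j}{1+\eta_1+\dots+\eta_j}\le K\log m .$$
So the locations contribute at most $C\ell K^2\log m\cdot\mathcal T\,\mathcal D(\varphi)$, which has the required order.

**Step 5: travelers.** Suppose $\eta$ has $k-1$ travelers and no driver at a remote node. Let $\sigma(\eta)$ be the multinomial probability of their routes. The product form gives
$$k\cdot\pi(\Omega',\ \text{location counts as in }\eta,\ N=k)\cdot\sigma(\eta)=A'\hat\pi(\eta).\tag{10}$$

In the step that reveals $N$, the node $a$ is a random route and $b$ is a late location, so $r_b\ge A'/(2m)$. By (4), (5) and (9),
$$\nabla_k^2\le\frac{48\mathcal T}{A'}\,\mathbb E\,\mathcal E(\varphi_\eta).$$
By Lemma 2(ii) and (10), this step contributes at most $C\ell\mathcal T\mathcal D(\varphi)$.

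For the fourth stage, tensorize entropy over the $N$ independent routes. Apply (14) of Appendix A to each route, with the constant $\varphi_\eta(1)$. By (10) and (5), the contribution is at most
$$\Big(2+\log\frac m{\varepsilon_0}\Big)\sum_\eta\hat\pi(\eta)\sum_ew_e\big(\varphi_\eta(e)-\varphi_\eta(1)\big)^2\le C\ell\mathcal T\mathcal D(\varphi).\qquad\square$$

It remains to control $\Lambda$. The next lemma, proved in Appendix B, shows that remote nodes are soon deserted.

**Lemma 4.** *There is a time $t_1\le C\mathcal T\log m$ with the following property. For every initial state there is an event $E$, determined by the history up to $t_1$, such that $\Pr[E]\ge15/16$ and, for every node $v$ and every $t_2\ge t_1$,*
$$\int_{t_1}^{t_2}\mathbb E[X_v(t)\mathbf 1_E]\,dt\le m\,w_v\,t_2 .$$

*Proof of the upper bound in Theorem 1.* Since $H_m\le(2m)^m$ and $\prod_ex_e!\le m^m$,
$$\log\frac1{\pi(x)}\le2m\log\frac1{\varepsilon_0}+\sum_{v\text{ remote}}x_v\log\frac1{w_v}.\tag{11}$$
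In particular $\Lambda(x)\le3m\sum_{v\text{ remote}}x_v\log(1/w_v)$.

For $t\ge t_1$, let $\nu_t$ be the law of $X(t)$ given $E$. It evolves according to the chain. Write $D(t)=D(\nu_t\|\pi)$ and $\Lambda_t=\mathbb E_{\nu_t}\Lambda$.

Fix $t_*\ge t_1$. Lemma 4 and the bound $w\log(1/w)\le\sqrt w$ give
$$\int_{t_*}^{4t_*}\Lambda_t\,dt\le4m^4\sqrt{\varepsilon_0}\cdot4t_*\le\frac{t_*}{100}.\tag{12}$$
So some $t_3\in[t_*,2t_*]$ has $\Lambda_{t_3}\le1$. By (11), $D(t_3)\le41m^2$.

Let $\mathcal A=C\mathcal T\log^4m$ be the coefficient in Lemma 3. By that lemma and (A1),
$$\frac{d}{dt}D(t)\le-\frac2{\mathcal A}\Big(D(t)-\Lambda_t-\frac1{50}\Big).$$
Hence, for $t\in[3t_*,4t_*]$,
$$D(t)\le41m^2\exp\Big(-\frac{2t_*}{\mathcal A}\Big)+\frac1{50}+\frac2{\mathcal A}\int_{t_3}^t\exp\Big(-\frac{2(t-s)}{\mathcal A}\Big)\Lambda_s\,ds .$$
By (12), the last term has average at most $1/100$ over this interval.

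Since $D$ is nonincreasing, the choice $t_*=C\mathcal A\log m$ gives $D(4t_*)\le1/20$. By Pinsker's inequality, the law of $X(4t_*)$ is within $\frac1{16}+\sqrt{1/40}<\frac14$ of $\pi$. $\square$

### 4.2 A Special Case: Instantaneous Trips

When $\theta=0$, the convergence of revenue is governed by commute times on every network. Let $G_{\max}=\max_{a,b}G(a,b)$.

**Theorem 2 (Convergence of revenue).** *Under the assumptions of Section 3, let $\theta=0$. For every initial state, all profit rates and every $T>0$,*
$$\Big|\frac{\mathrm{OBJ}(T)}W-1\Big|\le\frac{2m\,G_{\max}}T.$$
*For some initial state and some profit rates,*
$$\lim_{T\to\infty}T\,\Big|\frac{\mathrm{OBJ}(T)}W-1\Big|\ge\frac{mG_{\max}}4.$$

*Proof.* Let $I_u^x(T)=r_u^{-1}\int_0^T\Pr_x[X_u(t)>0]\,dt$. The ratio $\mathrm{OBJ}(T)/W$ is a weighted average of the numbers $I^x_u(T)/(\lambda_mT)$.

Take two states $x,y$ with $k$ drivers each, and use the trip lists of (A4). At time $0$, turn $x$ into $y$ by sending each driver in turn along successive list entries until it first reaches its position in $y$. The unread entries remain independent with their original laws.

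By (A3), the expected number of these forced departures from $u$ is at most $k\mu_ur_uG_{\max}$, where $\mu_u=\sum_vp(u,v)$. By (A4), forcing departures cannot reduce the total number of departures from $u$ by time $T$. Taking expectations and dividing by $\mu_ur_u$ gives
$$I_u^x(T)\le kG_{\max}+I_u^y(T).$$
The same holds with $x$ and $y$ exchanged. Averaging over $y\sim\pi_k$ and using (1),
$$|I_u^x(T)-\lambda_kT|\le kG_{\max}.\tag{13}$$

Take $k=m$. As $\theta=0$ and $m\ge n$, we have $\Phi(1/2)\le m$, so $\lambda_m\ge1/2$ by Lemma 1(c). This proves the upper bound.

For the lower bound, choose $a,b$ with $G(a,b)=G_{\max}$, and let $Z$ be as in (A3). Integrating (15),
$$I_a^x(T)-I_b^x(T)=G_{\max}\big(Z(x)-\mathbb E_xZ(X(T))\big).$$
We have $Z(m\delta_a)=m$ and $Z(m\delta_b)=0$. From one of these two states, the right side therefore has a limit of absolute value at least $mG_{\max}/2$.

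For that state and some $u\in\{a,b\}$, it follows that $\lim_T|I_u^x(T)-\lambda_mT|\ge mG_{\max}/4$. Put all profit on $u$ and use $\lambda_m\le1$. $\square$

The pricing policies of [5, 25] make the admitted demand balanced. In that case our bounds can be stated using the largest expected commute time $t_{\mathrm{com}}$ of a lone driver.

**Theorem 3 (Balanced demand).** *Under the assumptions of Section 3, let $\theta=0$ and let demand be balanced.*

*(i) We have $\tau\ge(m/n)^2\,t_{\mathrm{com}}/256$.*

*(ii) If $p$ is symmetric, then $\tau\le C(m/n)^2\,t_{\mathrm{com}}\log^5m$.*

*(iii) If $\epsilon\in(0,1)$, $m\ge n/\epsilon$ and $T\ge2t_{\mathrm{com}}/\epsilon^2$, then $\mathrm{OBJ}(T)\ge(1-2\epsilon)\sum_ub_u$ from every initial state.*

*Proof.* Here $q_u=m/n$, $m/2\le M_u\le m$ and $G_{\max}=t_{\mathrm{com}}/n$. Commute times obey the triangle inequality, so $\max_uG(u,1)\ge G_{\max}/2$. Parts (i) and (ii) now follow from Theorems 4 and 1.

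For (iii), keep only $k=\lceil n/\epsilon\rceil\le2n/\epsilon$ of the drivers. By (A4), this cannot increase revenue. Then apply (13) with $\lambda_k=k/(k+n-1)\ge1-\epsilon$. $\square$

For example, consider balanced demand of total rate at most $1$ on a $\sqrt n\times\sqrt n$ grid. Suppose $p(u,v)+p(v,u)\ge\beta/n$ for all adjacent cells.

Some location has $\mu_u\le1/n$, so $G_{\max}\ge n$ by (A3). The standard resistance bound for the grid [19] gives $R\le Cn\log n/\beta$. Hence
$$m^2/256\le\tau\le C\beta^{-1}m^2\log^6m,$$
whether or not demand is reversible. The horizon needed in (iii) is at most $Cn^2\log n/(\beta\epsilon^2)$, however large the fleet.

### 4.3 A Lower Bound on the Mixing Time

**Theorem 4 (Piles drain slowly).** *Under the assumptions of Section 3, $\tau\ge\theta/5$, and for every location $u\ge2$,*
$$\tau\ge\frac{q_uM_u\,G(u,1)}{16\log_2(8m/M_u)}.$$

*Proof.* Let $k=\lfloor M_u\rfloor\ge M_u/2$, and draw $\xi\sim\pi_{m-k}$. We compare the chains started from $\xi+k\delta_u$ and $\xi+k\delta_1$.

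By (A4), each dominates a stationary chain with $m-k$ drivers. By (2), $m-k\ge\Phi(z\rho_u)$, so Lemma 1(c) gives $\lambda_{m-k}\ge z\rho_u$. Therefore, in both chains, at all times, and for $v\in\{1,u\}$,
$$z\rho_u\le\frac{\Pr[X_v(t)>0]}{r_v}\le\frac1{r_u}=\frac z{\rho_u}.$$
This interval has length at most $2/q_u$.

Take $Z$ from (A3) with $a=u$ and $b=1$. By (15), its mean changes at speed at most $2/(q_uG(u,1))$ in each chain. The two means start $k$ apart, so at time $t_0=kq_uG(u,1)/8$ they are still at least $k/2$ apart.

Since $0\le Z\le m$, the two laws are then at distance at least $k/(2m)$. Hence $2^{-\lfloor t_0/\tau\rfloor}\ge k/(2m)$, which gives $\tau\ge t_0/\log_2(4m/k)$. This proves the displayed bound.

Now let $\theta_e=\theta>0$. If all drivers start on $e$, then $\mathbb EX_e(t)\ge m(1-t/\theta)$. If all start at location $1$, then $\mathbb EX_e(t)\le p(e)t\le mt/\theta$. At $t=\theta/5$ the two laws are at distance at least $3/5$, so $\tau\ge\theta/5$. $\square$

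## 5 Conclusions & Future Research

For non-adaptive policies with reversible demand, no capacity limit and a large enough fleet, the mixing time is now determined up to logarithms. It is the time for the worst pile of drivers to drain, plus the longest mean trip duration.

We have not determined the mixing time for all non-reversible demand. On a one-way ring with $m=n$, instantaneous trips and total rate $1$, our bounds are $n^2$ and $n^3$ up to logarithms. The closely related exclusion process mixes in time of order $n^{5/2}$ in these units [24], which suggests that neither bound is exact there.

The correct powers of the logarithms also remain open, as do analogous formulas for smaller fleets, finite capacities and adaptive policies.

## Appendix A Primers on Markov Chains and Networks

**(A1) Entropy.** Write $D(\nu\|\pi)=\mathbb E_\nu\log(\nu/\pi)$ and $\mathrm{Ent}_\psi(F^2)=\mathbb E_\psi[F^2\log(F^2/\mathbb E_\psi F^2)]$. We use the following standard facts [4, 9].

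- Pinsker's inequality: $\|\nu-\pi\|_{TV}^2\le D(\nu\|\pi)/2$.
- The entropy inequality: $\mathbb E_\nu B\le\frac12D(\nu\|\pi)+\frac12\log\mathbb E_\pi\exp(2B)$.
- Tensorization: under a product law, $\mathrm{Ent}$ is at most the sum of the expected one-coordinate entropies.
- For any finite irreducible chain with rates $\mathcal L$, reversible or not, $\frac d{dt}D(\nu_t\|\pi)\le-2\mathcal D(\sqrt{\nu_t/\pi})$. Here $\mathcal D(\varphi)=\frac12\sum_{x\ne y}\pi(x)\mathcal L(x,y)(\varphi(x)-\varphi(y))^2$.
- Rothaus's lemma: $\mathrm{Ent}((g+c)^2)\le\mathrm{Ent}(g^2)+2\mathbb Eg^2$ for every constant $c$.

Since $g(k)^2/\mathbb E_\psi g^2\le1/\psi(k)$, Rothaus's lemma implies, for every $c$,
$$\mathrm{Ent}_\psi(F^2)\le\sum_k\psi(k)\Big(2+\log\frac1{\psi(k)}\Big)(F(k)-c)^2.\tag{14}$$

**(A2) Log-concavity.** Convolution preserves log-concavity. So the normalizing constants $\tilde H_s$ of any set of nodes form a log-concave sequence, and $\tilde H_{s+1}/\tilde H_s\le\tilde H_1\le n+A\le2m$. If the set contains location $1$, then also $\tilde H_{s+1}\ge\tilde H_s$.

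Efron's theorem [10] states that independent log-concave integer variables, conditioned on their sum being $s$, increase stochastically with $s$. By Strassen's theorem, the laws for $s$ and $s+1$ can therefore be coupled to differ by one unit in one coordinate.

**(A3) A lone driver.** During a commute from $a$ to $b$ and back, the expected time spent at $u$ is $r_uG(a,b)$ [2, Chapter 2]. In particular, starting from $a$, the expected time spent at $a$ before hitting $b$ is $r_aG(a,b)$.

Let $h(v)$ be the probability of hitting $a$ before $b$ from $v$. It follows that $\sum_vf(u,v)(h(v)-h(u))$ equals $-1/G(a,b)$ at $u=a$, equals $1/G(a,b)$ at $u=b$, and vanishes elsewhere.

Give each route the value of $h$ at its destination, and put $Z(x)=\sum_vh(v)x_v$, summed over nodes. Then, for the fleet,
$$\frac d{dt}\mathbb EZ(X(t))=\frac1{G(a,b)}\Big(\frac{\Pr[X_b(t)>0]}{r_b}-\frac{\Pr[X_a(t)>0]}{r_a}\Big).\tag{15}$$

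**(A4) Two monotone couplings.** First, suppose $x\le y$ coordinatewise. Using the same requests, and the same completion times for travelers present in both systems, preserves this order. The same is true if the larger system receives extra drivers from outside.

Second, give each location $u$ a Poisson clock of rate $\mu_u=\sum_vp(u,v)$ and an i.i.d. list of trips, each consisting of a route and a duration. At a ring, a driver, if present, takes the first unused trip. With clocks and lists fixed, forcing extra departures can only increase the cumulative departures and arrivals at every location. Pausing drivers can only decrease them.

To see this, suppose the departure counts of the two systems are ordered up to a ring at $u$. Each trip has then started and ended no later in the faster system, so that system has had at least as many arrivals at $u$. If the departure counts at $u$ are equal, the faster system has at least as many drivers there. It therefore dispatches whenever the slower one does.

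**(A5) Open networks.** Suppose drivers enter as Poisson processes and leave on reaching location $1$. The *load* of a node is the total entry rate times the expected time that a lone entering driver spends there.

If every location has load below $1$, there is a stationary law with independent coordinates [6]. A location of load $y$ has mean occupancy $y/(1-y)$, and a route of load $y$ has mean occupancy $y$.

## Appendix B Missing Proofs in Main Sections

**Proof of Lemma 1.** (a) We have $\Phi(1/3)\le n/2+m/3<m$, so $z\ge1/3$.

In (2), each ratio $\kappa_v/(\kappa_u+q_v)$ lies in $[1/\kappa_u,1]$, and $zA+\sum_vq_v=m$. This gives $m/\kappa_u\le M_u\le m$. Each term of $q_uM_u$ is nondecreasing in $q_u$, which gives the monotonicity.

Let $u\ge2$. If $q_u\le1$, then $M_u\ge m/2\ge1$. Otherwise the first inequality of (b) gives $M_u\ge q_u>1$.

(b) For $v\le u$ we have $\kappa_u+q_v\le2\kappa_v$. For $v>u$ we have $\kappa_u+q_v\le2\kappa_u$. These give the first and third inequalities.

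For the second, it suffices to show that $u\le2M_u$. If $q_u\ge1$, this follows from the first inequality. Otherwise $u\le m\le2M_u$.

(c) Let $P(s)\propto y^sH_s$, a log-concave law. Taking the logarithmic derivative of its generating function gives
$$sP(s)=\sum_{k=1}^sc_kP(s-k),\qquad c_k=yA\,\mathbf 1\{k=1\}+\sum_u(yr_u)^k,$$
where $\sum_{k\ge1}c_k=\Phi(y)$.

If $\lambda_s<y$, then $P(s)>P(s-1)$. By log-concavity, $P(s)>P(s-k)$ for all $k\ge1$. The recursion then forces $s<\Phi(y)$.

(d) The first statement follows from the product form. The sum $\Sigma=\sum_vY_v$ has law $P$ with $y=z$. Its mean is $m$ and its variance is at most $m^2+m$. By (c), $P(s)\le P(m)$ for all $s\ge m$.

With $k=2(m+1)^2$,
$$1\le\mathbb E(\Sigma-m+1)^+\le k^2P(m)+\frac{\mathbb E(\Sigma-m+1)^2}{k}\le k^2P(m)+\frac12 .$$
So $P(m)\ge\frac18(m+1)^{-4}\ge(m+1)^{-6}$.

(e) Fix $a,b$. Let $h$ be as in (A3), and let $g$ minimize $\mathcal E_0$ subject to $g_a=1$ and $g_b=0$. Then $\mathcal E_0(g)=1/R$ and $0\le g\le1$. Since $f$ is a circulation, (A3) gives
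$$\mathcal E_0(h)=\frac1G=\sum_{u,v}f(u,v)\,g_u(h_u-h_v).$$
Thus $G\le R$. For reversible demand $g=h$, so $G=R$.

A commute leaves any set containing $a$ but not $b$ at least once. By (A3), every such cut has conductance at least $1/G$. The values of $g$ divide $[0,1]$ into at most $n-1$ gaps $d_i$, and each gap defines such a cut. Hence
$$\frac1R=\mathcal E_0(g)\ge\frac1G\sum_id_i^2\ge\frac1{(n-1)G}.$$

Finally, on a directed cycle of length at most $L$,
$$\sum_ig_i(h_i-h_{i+1})=\sum_i(g_i-g_0)(h_i-h_{i+1})\le\tfrac12\|\nabla g\|_1\|\nabla h\|_1\le\tfrac L2\|\nabla g\|_2\|\nabla h\|_2 .$$
Summing over the cycles and applying Cauchy–Schwarz gives $1/G\le L/\sqrt{RG}$, that is, $R\le L^2G$. $\square$

**Proof of Lemma 2.** Let $k_0$ be a mode of $\psi$ and let $g=F-F(k_0)$. We bound the part of (14) with $k>k_0$. The part with $k<k_0$ is its mirror image.

For $k\ge k_0$ put $\Psi(k)=\sum_{i\ge k}\psi(i)$ and $a_k=\Psi(k)/\psi(k)$. Then $a_k\le m+1$, and $a_k$ is nonincreasing by log-concavity.

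For $k_0\le i<t$ we claim that $\log(\Psi(i)/\Psi(i+1))\le4\ell/a_i$. If $a_i\ge2$, the left side is $\log(a_i/(a_i-1))\le2/a_i$. Otherwise it is at most $\log2+\ell\le4\ell/a_i$. Since $\Psi(k_0)\ge1/(m+1)$, summing gives
$$\log\frac1{\Psi(k)}\le\ell+\frac{4\ell(k-k_0)}{a_k}.$$

The weight in (14) is at most $\omega(k):=\psi(k)(3\ell+\log(1/\Psi(k)))$. Its tail satisfies
$$\bar\omega(k):=\sum_{i\ge k}\omega(i)\le\int_0^{\Psi(k)}\Big(3\ell+\log\frac1y\Big)dy\le\frac43a_k\,\omega(k).$$
Summation by parts gives
$$\sum_{k>k_0}\omega(k)g(k)^2=\sum_{k>k_0}\bar\omega(k)\big(g(k)^2-g(k-1)^2\big)\le2\sum_{k>k_0}\bar\omega(k)\,g(k)\nabla_k.$$
By Cauchy–Schwarz,
$$\sum_{k>k_0}\omega(k)g(k)^2\le4\sum_{k>k_0}\frac{\bar\omega(k)^2}{\omega(k)}\nabla_k^2\le30\ell\sum_{k>k_0}\psi(k)\,a_k(a_k+k-k_0)\,\nabla_k^2 .$$

In case (i), take $k_0=0$ and use $a_k\le a_0=Q$.

In case (ii), $\psi(i+1)/\psi(i)\le(k_0+1)/(i+1)$ for $i\ge k_0$. So $a_k\le(k+1)/(k-k_0)$ for $k>k_0$. Also $a_k\le d+a_{k+d}$ for every $d\ge0$, where $a=0$ outside the support. Taking $d=\lceil\sqrt k\rceil$ gives $a_k\le4\sqrt k$. Hence $a_k(a_k+k-k_0)\le18k$.

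On the left of the mode, $\psi(i-1)/\psi(i)\le i/k_0$. The same two arguments bound the mirrored $a_k$ by $k_0/(k_0-k)$ and by $3\sqrt{k_0}$. For $k<k_0$, the coefficient of $\nabla_{k+1}^2$ is therefore at most
$$300\ell\,k_0\psi(k)\le300\ell\,(k+1)\psi(k+1).\qquad\square$$

**Proof of (8).** Whether a late location $j$ is crowded depends only on $s=s_j$. Fix a crowded pair $(j,s)$ and write $\kappa=\kappa_j$.

The normalizing constant of locations $1,\dots,j$ has at most $(m+1)^j$ terms, each at most $1$. So on the event $\{J=j,\ s_j=s\}$,
$$B\le B(j,s):=j\log(m+1)+s\log(1/r_j).$$
We show in each of the two cases of crowding that
$$s\ge jK\kappa/4\qquad\text{and}\qquad\pi(s_j=s)\exp(2B(j,s))\le(m+1)^6\exp(-0.12\,s/\kappa).\tag{16}$$
Note that the first inequality implies $j\le j\log(m+1)\le0.02\,s/\kappa$.

*Case 1: $Q_j>K\kappa$.* Given $s_j=s$, the probability that $x_i\ge k$ is proportional to $r_i^k$ as $i$ ranges over $1,\dots,j$. So $x_j$ has the smallest conditional mean, which is at most $s/j$.

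A law on $\mathbb Z_+$ with all masses at most $1/Q_j$ has mean at least $(Q_j-1)/2$. This proves the first inequality of (16).

By (7), $1-r_j<1/(K\kappa)$. Hence $\log(1/r_j)\le0.01/\kappa$, and $2B(j,s)\le0.06\,s/\kappa$. Moreover $1/\kappa=1-zr_j\le1/\kappa_1+(1-r_j)$, so $\kappa_1\le2\kappa$.

Put $y=1/(4\kappa)$. Then $\mathbb E(1+y)^{Y_i}=1/(1-yq_i)\le2$ for every location $i$. Markov's inequality gives
$$\Pr[Y_1+\dots+Y_j=s]\le2^j(1+y)^{-s}\le\exp(-0.18\,s/\kappa).$$
Lemma 1(d) now gives the second inequality of (16).

*Case 2: $s>KM_j$.* The first inequality of (16) follows from $j\kappa\le4M_j$.

Since $s\le m\le\kappa M_j$, we have $\kappa>K$. Therefore $\log(1/r_j)\le\log(1/\rho_j)\le2/\kappa$, and $2B(j,s)\le4.04\,s/\kappa$.

Let $Y'$ be the sum of all the $Y_v$ other than $Y_1,\dots,Y_j$. By Lemma 1(b), $\mathbb EY'\ge m-0.01s$.

For $y\ge0$, a geometric variable satisfies
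$$\log\mathbb E\exp(-y(Y_v-q_v))\le\tfrac12y^2\,\mathbb EY_v^2\le y^2q_v\kappa_v.$$
The Poisson variables together contribute at most $y^2zA/2$. By Lemma 1(b), the total for $Y'$ is at most $2y^2\kappa M_j$. Chernoff's bound gives
$$\Pr[Y'=m-s]\le\exp\Big(-\frac{(0.99s)^2}{8\kappa M_j}\Big)\le\exp(-24\,s/\kappa).$$
Lemma 1(d) again gives (16).

In both cases $j\ge2$, so $s/\kappa\ge100\log(m+1)$. Each crowded pair thus contributes at most $(m+1)^{-6}$, and there are at most $(m+1)^2$ pairs. Therefore
$$\mathbb E_{\pi'}\exp(2B)\le1+\frac{(m+1)^{-4}}{\pi(\Omega')}\le1+\frac1{80}.\qquad\square$$

**Proof of Lemma 4.** Call a driver *old* until it is first at location $1$, and *new* from then on. Drivers are identical, so we may let every location dispatch old drivers first. The old drivers then move as a fleet in which location $1$ is absorbing. Let $E$ be the event that no old driver remains at time $t_1$.

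*Old drivers disappear quickly.* By (A3) and Lemma 1(a), a lone driver spends expected time at most
$$r_jG(j,1)\le3\mathcal T_G/m$$
at location $j$ before reaching location $1$. Its expected travel time is therefore at most $\theta+\sum_ep(e)\theta_e\cdot3\mathcal T_G/m$. Its total expected time is at most $6\mathcal T_G+\theta\le6\mathcal T$.

By (A4), pausing drivers can only delay absorption, so it suffices to bound a paused system. Divide time into phases of length $6/\gamma$, where $\gamma=1/(48\mathcal T)$. Suppose a phase begins with $k$ old drivers, $x_v$ of them at node $v$. Pause them all, and release those at $v$ one at a time at the rings of a Poisson clock of rate $\gamma x_v$.

The released drivers are dominated by the stationary open network with entry rates $\gamma x_v$. Its location loads are at most $3\gamma k\mathcal T/m\le1/2$, and all its loads sum to at most $6\gamma k\mathcal T$. By (A5), it holds at most $12\gamma k\mathcal T=k/4$ drivers in expectation.

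When $x_v\ge1$, Chebyshev's inequality shows that a Poisson variable of mean $6x_v$ is below $x_v$ with probability at most $1/4$. So in expectation at most $k/4$ drivers remain paused at the end of the phase.

Each phase therefore at least halves the expected number of old drivers. Taking $t_1=288\,\mathcal T\lceil\log_2(16m)\rceil$ gives $\Pr[E]\ge15/16$.

*New drivers rarely reach nodes of small weight.* Let $y_u$ be the expected time in $[0,t_2]$ during which location $u$ holds a new driver and no old one.

At a location $j\ne1$, new drivers depart no more often than they arrive. Hence $\mu_jy_j\le\sum_uy_up(u,j)$, or equivalently
$$\frac{y_j}{r_j}\le\sum_u\frac{f(u,j)}{r_j\mu_j}\cdot\frac{y_u}{r_u}.$$
The coefficients on the right sum to $1$. By strong connectivity, $y_u/r_u$ attains its maximum at $u=1$. So $y_u\le r_ut_2$ for every $u$.

On $E$, all drivers are new after time $t_1$. For a location $u$, the integral in the lemma is therefore at most $my_u\le mw_ut_2$. For a route $e=(u,v)$, it is at most $\theta_ep(e)y_u\le w_et_2$. $\square$

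## References

1. I. Adan, J. van der Wal. Monotonicity of the throughput of a closed queueing network in the number of jobs. *Oper. Res.* 37, 1989.
2. D. Aldous, J. Fill. *Reversible Markov Chains and Random Walks on Graphs.* Unfinished monograph, 2002.
3. F. Baccelli, S. Foss. Ergodicity of Jackson-type queueing networks. *Queueing Systems* 17, 1994.
4. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
5. S. Banerjee, D. Freund, T. Lykouris. Pricing and optimization in shared vehicle systems: an approximation framework. arXiv:1608.06819.
6. F. Baskett, K. M. Chandy, R. Muntz, F. Palacios. Open, closed, and mixed networks of queues with different classes of customers. *J. ACM* 22, 1975.
7. M. Borokhovich, C. Avin, Z. Lotker. Tight bounds for algebraic gossip on graphs. *ISIT*, 2010.
8. M. Curry, J. P. Dickerson, K. A. Sankararaman, A. Srinivasan, Y. Wan, P. Xu. Mix and match: Markov chains & mixing times for matching in rideshare. arXiv:1912.00225.
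9. P. Diaconis, L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* 6, 1996.
10. B. Efron. Increasing properties of Pólya frequency functions. *Ann. Math. Statist.* 36, 1965.
11. A. N. Elmachtoub, J. Shi. Tight guarantees for static policies in vehicle sharing networks. arXiv:2610.13089.
12. W. Gordon, G. Newell. Closed queuing systems with exponential servers. *Oper. Res.* 15, 1967.
13. J. Hermon, J. Salez. A version of Aldous' spectral-gap conjecture for the zero range process. arXiv:1808.00325.
14. J. Hermon, J. Salez. Entropy dissipation estimates for inhomogeneous zero-range processes. arXiv:1903.01410.
15. I. Iscoe, D. McDonald. Asymptotics of exit times for Markov jump processes II: applications to Jackson networks. *Ann. Probab.* 22, 1994.
16. Y. Kanoria, P. Qian. Blind dynamic resource allocation in closed networks via mirror backpressure. arXiv:1903.02764.
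17. S. Kijima, T. Matsui. Approximate/perfect samplers for closed Jackson networks. *Winter Simulation Conference*, 2005.
18. H. Lacoin. The simple exclusion process on the circle has a diffusive cutoff window. *Ann. Inst. Henri Poincaré Probab. Stat.* 53, 2017.
19. D. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.
20. S. L. Lu, H.-T. Yau. Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. *Comm. Math. Phys.* 156, 1993.
21. M. Merle, J. Salez. Cutoff for the mean-field zero-range process. arXiv:1804.04608.
22. L. Miclo. An example of application of discrete Hardy's inequalities. *Markov Process. Related Fields* 5, 1999.
23. B. Morris. Spectral gap for the zero range process with constant rate. *Ann. Probab.* 34, 2006.
24. D. Schmid, A. Sly. Mixing times for the TASEP on the circle. arXiv:2203.11896.
25. A. Waserhole, V. Jost. Pricing in vehicle sharing systems: optimization in queuing networks with product forms. *EURO J. Transp. Logist.* 5, 2016.
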